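# On the Quasi-Polynomial Complexity of Multiclass Linear Classification with Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-free learning of multiclass linear classifiers under Massart noise of rate $\eta$. For two classes, error $\eta+\varepsilon$ is attainable in time $\mathrm{poly}(d,1/\varepsilon)$ in dimension $d$. First, we prove that this guarantee fails for statistical query algorithms already with three classes, for every constant $\eta\in(0,1/2)$ and with margin $1/d$. Next, we show that quasi-polynomial time restores it. If each of the $K-1$ wrong labels has conditional probability at most $\eta/(K-1)$, we attain error $\eta+\varepsilon$ in time $\mathrm{poly}(K)\,d^{O(\log d\,\log(1/\varepsilon))}$, with no margin and no assumption on the input distribution. If only the total flipping probability is bounded by $\eta$, we attain error $(K-1)\eta+\varepsilon$ in the same time, and error $\eta+\varepsilon$ for fixed $K$ under an inverse-polynomial margin.

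## 1 Introduction

Annotators make mistakes, and how often they do so depends on the input. The Massart model [20] describes this situation by allowing an unknown flipping probability at each input, subject only to an upper bound $\eta$.

The computational theory of this model has concentrated on two classes. Diakonikolas, Gouleakis and Tzamos [6] learned halfspaces to error $\eta+\varepsilon$ in polynomial time under any input distribution. Later work gave evidence that this error cannot be improved efficiently [9, 11, 22]. To our knowledge, it has remained open whether the theorem of [6] extends to three classes. We also know of no quasi-polynomial-time distribution-free algorithm with error $O(\eta)$ in that case.

The difficulty is visible in a single pair of classes. A halfspace separates classes 1 and 2, but some examples labeled 1 or 2 belong to a third class. On those examples the halfspace has no relation to the label, so the binary subproblem no longer satisfies the Massart condition.

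The condition itself has two natural multiclass extensions, which coincide for two classes.

The first is *labelwise* noise, in which each wrong label has probability at most $\eta/(K-1)$. It arises when labels are corrupted by uniform random noise and an adversary, who sees the example, may then restore the correct label.

The second is *total* noise, in which only the sum of these probabilities is bounded by $\eta$. The adversary may then also choose which wrong label appears.

This paper gives lower and upper bounds for both extensions. We first prove that attaining error $\eta+\varepsilon$ with three classes has superpolynomial statistical query complexity. We then give quasi-polynomial-time algorithms. The main one handles labelwise noise under arbitrary input distributions, and its running time is polynomial in the number of classes.

## 2 Preliminaries

This section defines the learning problem and the query model, and then discusses earlier results.

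### 2.1 Problem setting

The learner receives independent examples $(x,y)\in\mathbb R^d\times[K]$, where $d,K\ge2$. We assume $x\neq0$, which can be ensured by appending a constant coordinate. Write $p_k(x)=\Pr[y=k\mid x]$. The error of a hypothesis $h$ is $\mathrm{err}(h)=\Pr[h(x)\ne y]$, and $h$ need not be linear.

**Definition 1 (Targets).** A classifier is *linear* if $f(x)=\arg\max_k w_k\cdot x$, with ties broken toward the smaller index. It is *pairwise linear* if for all $j<k$ there is a vector $v_{jk}$ such that, almost surely,
$$f(x)=j\ \Rightarrow\ v_{jk}\cdot x\ge0,\qquad f(x)=k\ \Rightarrow\ v_{jk}\cdot x<0 .$$
Put $v_{kj}=-v_{jk}$. The target has *margin* $\gamma$ if $\|x\|\le1$, $\|v_{jk}\|\le1$ and $v_{f(x)k}\cdot x\ge\gamma$ for all $k\ne f(x)$, almost surely.

Every linear classifier is pairwise linear, with $v_{jk}=w_j-w_k$.

**Definition 2 (Massart noise).** The labels have *labelwise* noise of rate $\eta$ if $p_k(x)\le\eta/(K-1)$ for all $k\neq f(x)$. They have *total* noise of rate $\eta$ if $p_{f(x)}(x)\ge1-\eta$.

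For $\eta\le1-1/K$, uniform random noise satisfies both conditions and has Bayes error $\eta$. Thus $\eta$ is the best error bound that depends only on the rate.

The learner knows $\eta$, and also $\gamma$ when a margin is assumed. Running time counts arithmetic operations, including square roots.

### 2.2 Statistical queries

A statistical query (SQ) algorithm [17] submits functions $\phi:\mathbb R^d\times[K]\to[-1,1]$. For each one it receives a number within a tolerance $\tau$ of $\mathbb E\,\phi(x,y)$. Its queries may be adaptive and randomized. The model covers gradient methods and moment methods.

### 2.3 Related work

#### 2.3.1 Algorithms

The binary algorithm of [6] was made proper by Chen et al. [5]. Forster transforms [15] were later used to remove the dependence on the bit complexity of the inputs [12, 14].

For multiple classes, instance-independent noise can be corrected when its transition matrix is known and well conditioned [26]. Recent algorithms for stronger noise assume Gaussian or log-concave inputs [7, 8, 10], or other distributional conditions [1]. General methods for functions of several halfspaces run in subexponential time [2, 29].

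Our algorithms combine Forster transforms, Newman's polynomials [23], and the residual-fitting procedure used for multicalibration [16]. The margin result also uses the rational approximation method of Beigel et al. [3], which Klivans and Servedio [18] applied to noiseless learning with a margin.

#### 2.3.2 Lower bounds

The binary lower bounds [9, 11, 22] concern errors below $\eta$. Diakonikolas et al. [13] proved multiclass SQ lower bounds for instance-independent noise with singular transition matrices. A transition matrix whose diagonal entries exceed $1/2$ is invertible, so those instances do not have Massart rate below $1/2$.

Our lower bound is related to degree lower bounds for the intersection of two halfspaces [21, 25, 28]. Its standard ingredients are an isolation argument [19], the correction of low-order moments by duality (see, e.g., [27]), and Fourier analysis of statistical queries [4].

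## 3 An analysis of the statistical query complexity

In this section we show that the binary guarantee fails for three classes.

**Theorem 3 (Lower bound for three classes).** There is an absolute constant $C$ with the following property. Let $\eta\in(0,1/2)$, let $m\ge1$ be an integer, and put $L=\log(2m/\eta)$. Suppose that $d\ge e^{CmL}$ and $\varepsilon\le e^{-Cm^2L}$. Consider either of the following problems, with $K=3$ and margin $1/d$:

- **(a)** linear targets with total noise of rate $\eta$;
- **(b)** pairwise linear targets with labelwise noise of rate $\eta$.

If an SQ algorithm makes $N$ queries of tolerance $\tau$ and attains error at most $\eta+\varepsilon$ with probability at least $2/3$ on every instance, then $N/\tau^2\ge d^{m/2}/18$.

Appendix B contains the proof. Choosing $m$ as large as the hypotheses allow gives the following.

**Corollary 4.** Fix $\eta\in(0,1/2)$. In both problems, error $\eta+1/d$ requires
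$$N/\tau^2\ge d^{\,\Omega(\sqrt{\log d/\log\log d})}.$$
Moreover, no SQ algorithm attains error $\eta+\varepsilon$ for all $\varepsilon$ with $N/\tau^2\le g(\varepsilon)\,d^{O(1)}$, for any function $g$.

To see what changes at three classes, consider a binary problem in which class 2 is $\{t>0\}$ for a linear function $t$. The statistic $(\mathbf 1[y=2]-\eta)\,t$ has nonnegative conditional mean under every admissible noise. This provides a correlation that a learner can exploit.

A three-class analogue would have the form
$$(\mathbf 1[y=2]-\eta/2)\,P_2(x)+(\mathbf 1[y=3]-\eta/2)\,P_3(x)$$
for polynomials $P_2$ and $P_3$. The adversary now controls two wrong-label probabilities, and the resulting sign requirements are incompatible unless $P_2=P_3=0$. Lemma 12 makes this quantitative. Duality then produces an instance whose low-order moments agree with those of pure noise with error above $\eta$.

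## 4 An analysis of the probability-fitting approach

Our algorithms maintain estimates $q_k(x)\in[0,1]$ of the probabilities $p_k(x)$ and predict $h(x)=\arg\max_kq_k(x)$. A *test* is a pair $(\phi,k)$ with $\phi:\mathbb R^d\to[-1,1]$. Its *residual* is
$$\mathbb E\big[\phi(x)\,(\mathbf 1[y=k]-q_k(x))\big].$$

Given a threshold $\beta>0$, we start from $q\equiv0$ and repeat the following steps.

1. Build a list of tests, which may depend on $q$.
2. Estimate all their residuals to within $\beta/4$ from fresh examples.
3. If every estimate has absolute value below $3\beta/4$, output $h$.
4. Otherwise take a test $(\phi,k)$ that violates this bound. Add $\pm\beta\phi/2$ to $q_k$, using the sign of the estimate, and clip the result to $[0,1]$.

The work lies in finding a short list of tests whose residuals cannot all be small unless $h$ is accurate.

**Theorem 5 (Labelwise noise).** Let $f$ be pairwise linear, let the input distribution be arbitrary, and let the labels have labelwise noise of rate $\eta<1$. For $\varepsilon,\delta\in(0,1/2)$, a hypothesis with $\mathrm{err}(h)\le\eta+\varepsilon$ can be found with probability $1-\delta$ using
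$$\mathrm{poly}\big(K,\log(1/\delta)\big)\cdot d^{\,O(\log d\,\log(1/\varepsilon))}$$
examples and time.

Total noise of rate $\eta$ is labelwise noise of rate $(K-1)\eta$, which gives the next statement.

**Corollary 6.** Under total noise of rate $\eta$, error $(K-1)\eta+\varepsilon$ is attainable within the same bounds and without a margin. For three classes the error is $2\eta+\varepsilon$.

The proof of Theorem 5 rests on one observation. Suppose that $q_j$ and $q_k$ both exceed $\eta/(K-1)$ on some region. After a Forster transform, a nonnegative low-degree polynomial reweights the region so that nearly all weight lies on one side of the hyperplane between classes $j$ and $k$. One of these two classes is absent from that side. Its probability is therefore overestimated there, whichever other classes are present. Expanding the polynomial shows that some monomial has a large residual, so the learner does not need to know the hyperplane.

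With a margin, all pairs of classes can be handled simultaneously, and the factor $K-1$ disappears.

**Theorem 7 (Total noise with a margin).** Let $f$ be pairwise linear with margin $\gamma\le1/2$, and let the labels have total noise of rate $\eta$. For $\varepsilon,\delta\in(0,1/2)$, a hypothesis with $\mathrm{err}(h)\le\eta+\varepsilon$ can be found with probability $1-\delta$ using
$$(d/\gamma)^{O(K^2\log(1/\gamma)\log(K/\varepsilon))}\log(1/\delta)$$
examples and time. The algorithm accesses the data only through statistical queries.

Both theorems are proved in Appendix A.

**Remark 1.** Theorem 7 applies to problem (a) of Theorem 3, and both algorithms apply to problem (b). For fixed $\eta$ and $\varepsilon=1/d$, the SQ complexity of each problem therefore lies between $d^{\Omega(\sqrt{\log d/\log\log d})}$ and $d^{O(\log^2d)}$.

## 5 Conclusion

The polynomial-time guarantee for Massart halfspaces does not extend to three classes in the SQ model. It does extend in quasi-polynomial time: to any number of classes under labelwise noise, and to a fixed number of classes under total noise with an inverse-polynomial margin.

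Several questions remain open. Our exponents do not match, and the lower bound does not exclude polynomial time for each fixed $\varepsilon$. The labelwise lower bound uses pairwise linear targets, so linear targets might be easier in that model. Finally, we do not know whether the factor $K-1$ in Corollary 6 can be removed without a margin.

## A Proofs of the upper bounds

### A.1 Common tools

**Lemma 8 (Termination).** If all estimates are accurate, the procedure of Section 4 makes at most $4/\beta^2$ updates. When it stops, every test in the current list has residual of absolute value less than $\beta$.

*Proof.* The potential $\mathbb E\sum_k(p_k-q_k)^2$ is initially at most 1. The chosen test has a residual of absolute value at least $\beta/2$, with the same sign as its estimate. The update therefore lowers the potential by at least $\beta^2/2-\beta^2/4$, and clipping cannot raise it. The last claim follows from the stopping rule. ∎

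The function $q$ is evaluated by replaying the updates. By Hoeffding's inequality and a union bound over tests and rounds, the total cost is polynomial in $1/\beta$, $\log(1/\delta)$, and the cost of building and evaluating one list.

**Lemma 9 (Newman-type polynomial).** For $\gamma,\theta\in(0,1/2]$, let
$$G_{\gamma,\theta}(t)=\prod_{i=0}^{\lceil\log_2(1/\gamma)\rceil}(t+2^{-i})^{2\lceil\log_9(1/\theta)\rceil}.$$
This polynomial is nonnegative on $\mathbb R$, has nonnegative coefficients, and satisfies $G_{\gamma,\theta}(-t)\le\theta\,G_{\gamma,\theta}(t)$ for $t\in[\gamma,1]$.

*Proof.* For $t\ge0$, every ratio $|2^{-i}-t|/(2^{-i}+t)$ is at most 1. For $t\in[\gamma,1]$, some index satisfies $t\le2^{-i}\le2t$, and its ratio is at most $1/3$. ∎

We also use the following elementary bound. If $P$ has nonnegative coefficients and $\|u\|\le1$, then the absolute values of the coefficients of $z\mapsto P(u\cdot z)$ sum to at most $P(\|u\|_1)\le P(\sqrt d)$.

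### A.2 Proof of Theorem 5

We use the following published result.

**Forster decomposition [12, 14].** Given $n$ nonzero points in $\mathbb R^d$, a randomized polynomial-time algorithm finds, with high probability, a subspace $V$ of dimension $d'\ge1$ and an invertible linear map $A:V\to\mathbb R^{d'}$ with two properties. At least $nd'/d$ of the points lie in $V$. Over those points, the average of $zz^\top$, where $z=Ax/\|Ax\|$, is at least $I/(2d')$.

Put $\gamma_0=1/(2\sqrt d)$. Call $(V,A)$ *good* for a region $R$ if, for every unit vector $u$,
$$\Pr\big[x\in V,\ |u\cdot z|\ge\gamma_0\ \big|\ x\in R\big]\ge\frac1{8d}.\tag{1}$$

A good pair is obtained with probability $1-\delta'$ by applying the decomposition to $\mathrm{poly}(d,\log(1/\delta'))$ independent inputs conditioned on $R$. Indeed, $(u\cdot z)^2\le1$ has empirical mean at least $1/(2d')$ on the points in $V$. It is therefore at least $1/(4d')$ on a fraction at least $1/(4d')$ of them. Hence the event in (1) has empirical frequency at least $1/(4d)$. These events are defined by two quadratic inequalities, so they form a class of VC dimension $O(d^2)$. Uniform convergence gives (1).

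Set
$$\theta=\frac{\varepsilon}{12},\qquad\rho=\frac{\eta}{K-1},\qquad\lambda=\frac{\rho}{1-5\theta}+\frac\theta K,$$
so that $\rho/\lambda\le1-5\theta$. Define
$$T(t)=t^{2\lceil\log_4(8d/\theta)\rceil}\,G_{\gamma_0/2,\theta}(t),\qquad D=\deg T,\qquad\kappa=\frac{\theta}{16d\,(4d)^D}.$$
Then $D=O(\log d\,\log(1/\varepsilon))$, $T(\gamma_0)\ge\gamma_0^D$, and $T(\sqrt d)\le(2\sqrt d)^D$. Moreover,
$$T(-t)\le\theta\,T(t)+\frac{\theta}{8d}\,T(\gamma_0)\qquad(0\le t\le1).\tag{2}$$
For $t\ge\gamma_0/2$, this follows from Lemma 9. For smaller $t$, we have $T(-t)\le T(\gamma_0/2)\le\frac{\theta}{8d}T(\gamma_0)$, by the factor that is a power of $t$.

**Lemma 10 (Two large estimates force a residual).** Let $j<k$, let $R=\{x:q_j(x)\ge\lambda,\ q_k(x)\ge\lambda\}$ have positive probability, and let $(V,A)$ be good for $R$. Then one of the tests
$$\Big(\mathbf 1_{R\cap V}(x)\,\frac{\lambda\,z^\alpha}{q_i(x)},\ i\Big),\qquad i\in\{j,k\},\quad|\alpha|\le D,\tag{3}$$
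has residual of absolute value greater than $\lambda\kappa\Pr[R]$.

*Proof.* The functions in (3) take values in $[-1,1]$. Write $\langle g\rangle=\mathbb E[\mathbf 1_V\,g\mid x\in R]$, and put $a_i=p_i/q_i\ge0$ on $R$. If the claim fails, then
$$|\langle z^\alpha(a_i-1)\rangle|\le\kappa\qquad(i\in\{j,k\},\ |\alpha|\le D).\tag{4}$$
Wherever $f(x)\ne i$ on $R$, the noise condition gives $a_i\le\rho/\lambda\le1-5\theta$.

Suppose first that $v_{jk}$ is orthogonal to $V$. Then $f\ne k$ on $V$, so (1) gives $\langle1-a_k\rangle\ge5\theta/(8d)>\kappa$. This contradicts (4).

Otherwise there is a unit vector $u$ such that $t=u\cdot z$ has the sign of $v_{jk}\cdot x$ on $V$. Let
$$S=\max\{\langle T(t)\rangle,\langle T(-t)\rangle\}.$$
By (1), $S\ge T(\gamma_0)/(16d)>0$. Expanding $T(\pm u\cdot z)$ in monomials and using (4), we obtain
$$|\langle T(\pm t)(a_i-1)\rangle|\le\kappa(2\sqrt d)^D=\frac{\theta\gamma_0^D}{16d}\le\theta S.\tag{5}$$

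Assume that $S=\langle T(t)\rangle$. Where $t\ge0$, we have $f\ne k$ and hence $a_k\le1-5\theta$. Where $t<0$, inequality (2) gives $T(t)\le\theta T(-t)+2\theta S$. Also $\langle a_k\rangle\le1+\theta$ by (4). Applying (5) twice,
$$\begin{aligned}
(1-\theta)S\le\langle T(t)a_k\rangle
&\le(1-5\theta)S+\theta\langle T(-t)a_k\rangle+2\theta S\langle a_k\rangle\\
&\le\big(1-5\theta+3\theta(1+\theta)\big)S .
\end{aligned}$$
This is impossible because $\theta<1/3$.

If $S=\langle T(-t)\rangle$, the same argument applies to $-t$ and $a_j$. Points with $t=0$ cause no difficulty, since $T(0)=0$. ∎

**The list of tests.** Take $\beta=\theta^2\kappa/K^3$. Each round uses two kinds of tests.

- For each $k$, include $(\mathbf 1_{I_k},k)$, where $I_k=\{x:h(x)\ne k,\ q_k(x)<\lambda\}$.
- For each $j<k$, draw fresh inputs and keep those in $R_{jk}=\{q_j\ge\lambda,\ q_k\ge\lambda\}$. If enough remain, compute a Forster decomposition and include the tests (3).

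With $\mathrm{poly}(d,K,1/\varepsilon,\log(1/(\beta\delta)))$ inputs per pair and round, a good pair $(V,A)$ is found whenever $\Pr[R_{jk}]\ge\theta/K^2$, except with total probability $\delta/2$. We allot the remaining $\delta/2$ to the residual estimates.

**The error.** Since $\lambda\ge\theta/K$, Lemmas 8 and 10 imply that $\Pr[R_{jk}]<\theta/K^2$ for every pair at termination.

Suppose $y=k\ne h(x)$. Either $x\in I_k$, or $q_{h(x)}(x)\ge q_k(x)\ge\lambda$ and $x$ lies in one of the regions $R_{jk}$. Each $x$ lies in at most $K-1$ of the sets $I_k$. Therefore
$$\begin{aligned}
\mathrm{err}(h)&\le\frac\theta2+\sum_k\big(\mathbb E[\mathbf 1_{I_k}q_k]+\beta\big)
\le\frac\theta2+(K-1)\lambda+K\beta\\
&\le\frac{\eta}{1-5\theta}+2\theta\le\eta+12\theta=\eta+\varepsilon .
\end{aligned}$$

Each list has at most $K+K^2(d+1)^D$ tests, and $1/\beta=K^3d^{O(D)}$. This gives the stated complexity. ∎

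### A.3 Proof of Theorem 7

Let $\theta=\varepsilon/(12K)$, $G=G_{\gamma,\theta}$ and $D=\binom K2\deg G$. Define
$$S_{jk}=G(v_{jk}\cdot x)+G(-v_{jk}\cdot x),\qquad Z=\prod_{j<k}S_{jk},\qquad P_j=Z\prod_{k\ne j}\frac{G(v_{jk}\cdot x)}{S_{jk}}.$$
Each $P_j$ is a nonnegative polynomial of degree at most $D$. The absolute values of its coefficients sum to at most $(4\sqrt d)^D$. Since $S_{jk}\ge G(0)$, we have $Z\ge(\gamma/2)^D$. The margin and Lemma 9 give
$$P_{f(x)}(x)\ge(1-\theta)^{K-1}Z\ge Z/2,\qquad P_j(x)\le\theta Z\quad(j\ne f(x)).$$

On the region $R=\{\max_kq_k<1-\eta-\varepsilon/3\}$, it follows that
$$\sum_jP_j\,(p_j-q_j)\ge Z\Big(\frac\varepsilon6-K\theta\Big)\ge\frac{\varepsilon}{12}\Big(\frac\gamma2\Big)^D.\tag{6}$$

Use the tests $(\mathbf 1_R\,x^\alpha,k)$ for $|\alpha|\le D$ and $(\mathbf 1[h=k],k)$, for all $k$, with
$$\beta=\frac{\varepsilon^2}{36K}\Big(\frac{\gamma}{8\sqrt d}\Big)^D.$$
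If $\Pr[R]\ge\varepsilon/3$, then (6) shows that a test of the first kind has residual of absolute value at least $\beta$. Hence $\Pr[R]<\varepsilon/3$ at termination. The tests of the second kind then give
$$\Pr[y=h(x)]\ge\mathbb E\max_kq_k(x)-K\beta\ge1-\eta-\varepsilon .$$
Both $1/\beta$ and the length of the list are $(d/\gamma)^{O(D)}$. ∎

## B Proof of the lower bound

We treat the two cases of Theorem 3 together. The target depends on three integer-valued affine functions $t=(t_1,t_2,t_3)$ of the input.

- In case (a), $f=\arg\max(0,\ t_1,\ t_2+\tfrac12)$.
- In case (b), $f=1$ if $t_1,t_2<0$, $f=2$ if $t_1,t_3>0$, and $f=3$ if $t_2>0>t_3$. Our distributions put no mass elsewhere. The pairs $(1,2)$, $(1,3)$ and $(2,3)$ are separated by $-t_1$, $-t_2$ and $t_3$.

Put
$$M=(m+1)^3,\qquad\Lambda=\lceil32M/\eta\rceil,\qquad H=\Lambda^{6m}.$$
Call $(t,p)$ *admissible* if each $|t_i|$ lies in $\{1,\Lambda,\dots,\Lambda^{6m}\}$, $f(t)$ is defined, and the probability vector $p$ satisfies the relevant noise condition for the label $f(t)$. Write $\Delta(p)=(p_2-\eta/2,\ p_3-\eta/2)$, so that $\|\Delta(p)\|_1\le2$.

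### B.1 No polynomial statistic has a fixed sign

**Lemma 11.** Fix magnitudes $|t_i|$ as above, an exponent $\alpha\in\mathbb N^3$, and $c=(c_2,c_3)$ with $\|c\|_\infty=1$. Some admissible $(t,p)$ with these magnitudes satisfies
$$\mathrm{sign}(t^\alpha)\,c\cdot\Delta(p)\ge\eta/8 .$$

*Proof.* View $\chi=\mathrm{sign}(t^\alpha)$ as a function of the sign pattern of $t$. We may negate $\chi$ and $c$ together.

**Case (a).** Normalize so that $\chi(-,-,+)=1$. This pattern belongs to class 1.

If $|c_2-c_3|\ge1/4$, one of $p=(1-\eta,\eta,0)$ and $p=(1-\eta,0,\eta)$ gives at least $\eta/8$.

Otherwise $c_2$ and $c_3$ have the same sign and absolute values at least $3/4$. If they are negative, $p=(1,0,0)$ gives at least $3\eta/4$. Suppose they are positive. The product of $\chi$ over the four patterns $(\pm,\pm,+)$ is 1, so $\chi=1$ on another of these patterns. That pattern belongs to class 2 or 3, and its noiseless label gives at least $3/4-\eta\ge\eta/8$.

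**Case (b).** Let $\rho=\eta/2$. The problem is unchanged if we exchange labels 2 and 3, exchange $t_1$ and $t_2$, and negate $t_3$. We may therefore assume $c_2=1$.

If $\chi=-1$ on a pattern of class 1, then $p=(1-\rho,0,\rho)$ gives $\rho$. If $\chi=1$ on a pattern of class 2, then $p=(0,1-\rho,\rho)$ gives $1-\eta$.

In the remaining case, $\chi=1$ on $(-,-,\pm)$ and $\chi=-1$ on $(+,\pm,+)$. Then $\chi=-\mathrm{sign}(t_1)$, which takes both values on class 3. It suffices to make $|c\cdot\Delta(p)|$ large there. If $|c_3|\ge\eta/4$, then $p=(0,\rho,1-\rho)$ gives $(1-\eta)|c_3|\ge\eta/8$. Otherwise $p=(0,0,1)$ gives at least $\rho-|c_3|\ge\eta/4$. ∎

**Lemma 12.** For all coefficients $c_\alpha\in\mathbb R^2$, $|\alpha|\le m$,
$$\max_{(t,p)\ \mathrm{admissible}}\ \sum_\alpha t^\alpha\,c_\alpha\cdot\Delta(p)\ \ge\ \frac\eta{16}\max_\alpha\|c_\alpha\|_\infty .$$

*Proof.* Assume that the coefficients are not all zero. For $a\in\mathbb Z^3$, let $w_\alpha(a)=\|c_\alpha\|_\infty\Lambda^{\alpha\cdot a}$, and choose a maximizing exponent $\alpha(a)$.

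Comparing the maximizers at $a$ and $a+e_i$ shows that $\alpha_i(a+e_i)\ge\alpha_i(a)$. Thus $\alpha_i$ changes at most $m$ times along any line in direction $e_i$. All but at most $2m$ points of such a line satisfy
$$\alpha_i(a-e_i)=\alpha_i(a)=\alpha_i(a+e_i).$$
Since $3\cdot2m<6m+1$, some $a\in\{0,\dots,6m\}^3$ satisfies this for all three $i$.

For this $a$, the exponent $\alpha=\alpha(a)$ is also a maximizer at each $a\pm e_i$. Any $\alpha'\ne\alpha$ differs from $\alpha$ in some coordinate $i$. Comparing the two at the appropriate point $a\pm e_i$ gives $w_{\alpha'}(a)\le w_\alpha(a)/\Lambda$.

Apply Lemma 11 with $|t_i|=\Lambda^{a_i}$ and $c=c_\alpha/\|c_\alpha\|_\infty$. There are at most $M$ exponents, so the sum is at least
$$\Big(\frac\eta8-\frac{2M}\Lambda\Big)w_\alpha(a)\ge\frac\eta{16}\,w_\alpha(a).$$
Finally, $w_\alpha(a)\ge w_{\alpha'}(a)\ge\|c_{\alpha'}\|_\infty$ for every $\alpha'$. ∎

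### B.2 A moment-matching instance

Let $r=4H^2$, and let $U$ be the uniform distribution on $z\in\{\pm1\}^{3r}$. Split the coordinates into three blocks of length $r$. Let $t_i$ be the number of entries equal to $+1$ in block $i$, minus $r/2+4mH$. Then $|t_i|\le r$.

**Lemma 13.** There are $\varepsilon_0\in[e^{-O(m^2L)},\,1/32]$ and a distribution $\mathcal D$ of $(z,y)$ with the following properties.

1. $\mathcal D$ satisfies the noise condition for the target $f(t(z))$.
2. The marginal of $z$ has density at most 3 with respect to $U$.
3. For every polynomial $P$ of degree at most $m$ and every label $k$,
$$\mathbb E_{\mathcal D}\big[P(z)\mathbf 1[y=k]\big]=\pi_k\,\mathbb E_UP,\qquad\pi=\Big(1-\eta-\varepsilon_0,\ \frac\eta2+\varepsilon_0,\ \frac\eta2\Big).$$

*Proof.* **A distribution with excess noise moments.** Consider the convex hull of the vectors $(t^\alpha\Delta(p))_{|\alpha|\le m}$ over admissible pairs. It is compact, and Lemma 12 bounds its support function from below. It therefore contains the $\ell_1$ ball of radius $\eta/16$.

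In particular, it contains $\big((\xi\,\mathbb E_Ut^\alpha,\ 0)\big)_\alpha$ for $\xi=\eta/(16Mr^m)$. Draw $(t,p)$ according to a corresponding convex combination, draw $y$ from $p$, and draw $z$ uniformly subject to $t(z)=t$. The resulting distribution $W$ satisfies
$$\mathbb E_W\big[P(z)(\mathbf 1[y=2]-\tfrac\eta2)\big]=\xi\,\mathbb E_UP,\qquad\mathbb E_W\big[P(z)(\mathbf 1[y=3]-\tfrac\eta2)\big]=0\tag{7}$$
whenever $P$ is a polynomial of degree at most $m$ in $t$. Averaging a polynomial in $z$ over permutations within blocks gives a polynomial in $t$ of no larger degree. Both $U$ and $W$ are invariant under these permutations, so (7) holds for every $P(z)$ of degree at most $m$.

An admissible $t_i$ corresponds to a count within $5mH\le r/2$ of $r/2$. We use the standard bound
$$2^{-r}\binom r{r/2+b}\ge\frac{e^{-4b^2/r}}{r+1}.$$
It shows that the $z$-marginal of $W$ has density at most $B=(r+1)^3e^{75m^2}$ with respect to $U$.

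**Correcting the marginal.** Let $Q=\{t_1<0,\ t_2<0\}$, which is the region of class 1. Hoeffding's inequality gives
$$U(Q^c)\le2e^{-8m^2}\le9^{-m}/16 .$$
Let $P$ have degree at most $m$, and take norms under $U$. The hypercontractive inequality $\|P\|_4\le3^{m/2}\|P\|_2$ [24] and Hölder's inequality give $\|P\|_1\ge3^{-m}\|P\|_2$. By Cauchy–Schwarz,
$$\|P\mathbf 1_{Q^c}\|_1\le\tfrac14\,3^{-m}\|P\|_2,\qquad\text{so}\qquad\|P\mathbf 1_Q\|_1\ge\tfrac34\,3^{-m}\|P\|_2 .$$
With $s=3^{-m}/(2B)$, we obtain
$$\big|\mathbb E_U[P\mathbf 1_{Q^c}]-s\,\mathbb E_WP\big|\le\|P\mathbf 1_Q\|_1 .$$
By the Hahn–Banach theorem, there is $g:Q\to[-1,1]$ such that, for every such $P$,
$$\mathbb E_U[P\,(1+g)\mathbf 1_Q]+s\,\mathbb E_WP=\mathbb E_UP.\tag{8}$$

Define $\mathcal D$ as the sum of two measures. The first is $sW$. The second has $z$-marginal $(1+g)\mathbf 1_QU$ and label probabilities $(1-\eta,\eta/2,\eta/2)$. Taking $P=1$ in (8) shows that $\mathcal D$ is a probability distribution.

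Both measures satisfy the noise condition for the same target, and that condition is preserved under mixtures. This proves property 1. The density is at most $2+sB\le3$, which is property 2. Property 3 follows from (7) and (8) with $\varepsilon_0=s\xi\le1/32$. Since $\log r=O(mL)$, we have $\log(1/\varepsilon_0)=O(m^2L)$. ∎

### B.3 Proof of Theorem 3

Let $n=\lfloor(d-1)/(3r)\rfloor$. For sufficiently large $C$, the hypotheses imply
$$n\ge\sqrt d\ge6r,\qquad\varepsilon<\varepsilon_0/2,\qquad\varepsilon_0^2\,n^m\ge216 .$$

**Hiding the relevant coordinates.** Inputs are arrays $x\in\{\pm1\}^{3r\times n}$. For a map $\sigma:[3r]\to[n]$, define $\mathcal D_\sigma$ as follows. Draw $(z,y)\sim\mathcal D$, set $x_{i,\sigma(i)}=z_i$, and fill the remaining entries with independent uniform signs.

Append a constant coordinate, pad with zeros to dimension $d$, and divide by $\sqrt d$. Before this scaling, the separating vectors have norm at most $3r$, and $v_{f(x)k}\cdot x\ge1/2$ on the support. The normalized margin is therefore at least $1/(6r\sqrt d)\ge1/d$. Thus every $\mathcal D_\sigma$ is a valid instance.

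Under the reference distribution $\mathcal D_0$, the array is uniform and $y\sim\pi$ is independent of it. Since $\pi_1$ is the largest entry of $\pi$, every hypothesis has error at least $\eta+\varepsilon_0$ under $\mathcal D_0$.

**One query.** Let $\mu_k$ be the density of $\mathcal D(\cdot,k)$ with respect to $U$. By Lemma 13, its Fourier coefficients satisfy $\widehat\mu_k(\emptyset)=\pi_k$ and $\widehat\mu_k(S)=0$ for $1\le|S|\le m$. Also $\sum_k\|\mu_k\|_2^2\le3$.

For a query $\phi$, write $\phi_k=\phi(\cdot,k)$ and $\sigma(S)=\{(i,\sigma(i)):i\in S\}$. Then
$$\Gamma_\sigma(\phi):=\mathbb E_{\mathcal D_\sigma}\phi-\mathbb E_{\mathcal D_0}\phi=\sum_k\sum_{|S|>m}\widehat\mu_k(S)\,\widehat\phi_k(\sigma(S)).$$
For uniform $\sigma$, the set $\sigma(S)$ is uniform over $n^{|S|}$ sets, and these families are disjoint for different $S$. Cauchy–Schwarz and Parseval's identity give
$$\mathbb E_\sigma\,\Gamma_\sigma(\phi)^2\le3\,n^{-m}\sum_k\|\phi_k\|_2^2\le9\,n^{-m}.\tag{9}$$

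**Adaptive queries.** Let the oracle return $\mathbb E_{\mathcal D_0}\phi$ whenever this is a valid answer. Fix the algorithm's randomness, and consider its run when every answer is of this form. That run determines at most $N$ queries and a hypothesis $h$, all independent of $\sigma$.

By (9) and Markov's inequality, the actual run differs from this one with probability at most $9N/(\tau^2n^m)$ over $\sigma$. If the runs agree and $h$ has error at most $\eta+\varepsilon$, then the query $\phi=\mathbf 1[h(x)\ne y]$ satisfies $|\Gamma_\sigma(\phi)|>\varepsilon_0/2$. By (9), this has probability at most $36/(\varepsilon_0^2n^m)\le1/6$.

Success probability $2/3$ therefore requires $9N/(\tau^2n^m)\ge1/2$. Hence
$$N/\tau^2\ge n^m/18\ge d^{m/2}/18 .\qquad∎$$
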